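# RANDOM-SET TESTS OF ENRICHMENT CAN BE MADE VALID UNDER ARBITRARY DEPENDENCE AMONG GENES

Claude

*Autonomous unpublished manuscript*

A functional category is enriched if its genes are more altered than a random set of genes would be. Shuffling gene labels ignores correlation among genes, while shuffling array labels tests the different hypothesis that no gene is altered. We construct a test of the hypothesis that the *true* effects are exchangeable among genes, when they are measured with errors of unknown dependence. The test regresses expression on the real labels and on a shuffled decoy, and then adds to each coefficient vector a gene-shuffled copy of the other. Its level is guaranteed in finite samples for every category statistic, every distribution of effects and every joint distribution of errors across genes. Under Gaussian errors, we show that it asymptotically matches an oracle that knows the covariance matrix and the distribution of effects, for both averaging and selection, provided that the effects are not too weak. For averaging, a second finite-sample test also matches the oracle when effects are weak, and it assumes nothing about the arrangement of effects outside the category. Family-wise error control over overlapping categories follows.

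*Key words and phrases.* Competitive null hypothesis, exchangeability, gene set enrichment analysis, inter-gene correlation, permutation test.

**1. Introduction.** In many expression studies a large part of the genome responds to the condition of interest. Almost every large category then contains altered genes, and the useful question is whether a category is more altered than the background. A category can appear so by chance in two ways. It may have received more than its share of the true effects, or its genes may be co-expressed, so that their measurement errors point in the same direction.

Each of the two standard calibrations deals with one of these possibilities. The random-set method of Newton et al. (2007), which includes Fisher's exact test, compares a category with random sets of the same size. It accounts for the background, but co-expression alone can make it reject [Goeman and Bühlmann (2007), Barry, Nobel and Wright (2008)]. Array permutation [Barry, Nobel and Wright (2005), Subramanian et al. (2005)] preserves co-expression. As Newton et al. stressed, however, its null hypothesis removes all differential expression, and not just enrichment.

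Several authors have sought the advantages of both. Tian et al. (2005) report both tests, and Efron and Tibshirani (2007) restandardize one permutation distribution by moments of the other. Barry, Nobel and Wright (2008) bootstrap the arrays. CAMERA estimates a variance inflation factor [Wu and Smyth (2012)]. The closest formulation to ours is MEACA [Zhuo and Jiang (2017)], which models random effects observed with correlated errors. These corrections rely on moment matching or on asymptotic approximation. We know of no earlier test with a finite-sample guarantee when both the background effects and the dependence are unrestricted.

In this paper we give such a test (Section 2). It cannot be replaced by requiring both standard tests to be significant (Section 3). We bound its loss of power relative to an oracle and give conditions under which the loss vanishes (Section 4). We then allow other categories to be enriched (Section 5). The theorems are proved in the Appendix.

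Two ingredients are borrowed. Regression on a design together with its permuted copy is due to Guan (2024), and the counting argument for paired comparisons is that of the jackknife+ [Barber et al. (2021)]. Related tests appear in Wen, Wang and Wang (2022) and, for errors that are exchangeable in two directions, in Guo, Toulis and Wang (2026). Those tests concern a specified value of a regression coefficient, which can be subtracted from the data. Here the coefficients are unknown and nonzero under the null hypothesis, and the data are exchangeable neither by rows nor by columns. The main new step is the construction (3), which produces an exchangeable pair nevertheless.

**2. Random sets with a decoy regression.** Let $Y$ be the $G\times n$ matrix of expression values for $G$ genes on $n$ arrays, and suppose that

$$Y=\beta x^{T}+\Gamma D^{T}+\Xi. \tag{1}$$

Here $x\in\mathbb R^n$ is the covariate of interest, $\beta\in\mathbb R^G$ holds the true effects, and $\Xi$ holds the errors. The columns of $D$ are nuisance covariates, with arbitrary coefficients $\Gamma$. In a two-group study, $\beta_g$ is proportional to a log fold change.

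Let $\mathcal G$ be a group of $G\times G$ permutation matrices and $\mathcal A$ a compact group of $n\times n$ orthogonal matrices. Ordinarily both are full permutation groups. One may also shuffle genes within strata, flip the signs of symmetric errors, or rotate Gaussian errors. The no-enrichment hypothesis is

$$H_0:\quad(\sigma\beta,\ \Xi\tau)\overset{d}{=}(\beta,\ \Xi)\qquad\text{for all }\sigma\in\mathcal G,\ \tau\in\mathcal A. \tag{2}$$

For permutation groups, (2) holds whenever the error vectors of the arrays are exchangeable and an arbitrary list of effects is assigned to genes at random, independently of the errors. This is the random-set hypothesis, applied to the true effects instead of their estimates. Within an array, the errors may have any joint distribution, with unequal variances or with no moments.

Draw $\sigma\in\mathcal G$ and $\tau\in\mathcal A$ uniformly, independently of each other and of the data. Regress every gene on $(x,D,\tau x,\tau D)$. Let $b\in\mathbb R^G$ hold the coefficients of $x$, let $b'$ hold those of the decoy $\tau x$, and let $R$ be the $G\times G$ matrix of residual cross-products. For a real-valued category statistic $T$, compute

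$$U=T(b+\sigma^{-1}b',\,R),\qquad V=T(b'+\sigma b,\,R). \tag{3}$$

Call the draw *degenerate* if $x$ or $\tau x$ lies in the span of the other regressors. In that case set $U=V=+\infty$.

To see the purpose of (3), write $b=\beta+f$ and $b'=f'$, where $f$ and $f'$ are pure error. The two vectors being scored are

$$\beta+f+\sigma^{-1}f'\qquad\text{and}\qquad\sigma\beta+f'+\sigma f .$$

Each consists of an arrangement of the true effects, an error with its dependence intact, and a shuffled error. We cannot shuffle $\beta$ without also shuffling $f$, so a matching term is placed on the observed side.

Any measurable $T$ is allowed. For a category $C$ of size $m<G$, put $c_g=1[g\in C]/m-1/G$. The centered averaging and selection statistics of Newton et al. (2007) are

$$T_{\rm ave}(y)=c^Ty,\qquad T_{\rm sel}(y)=\sum_g c_g1[y_g>k].$$

Rank sums and running-sum statistics also qualify, and $R$ may be used to studentize the gene-level scores.

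From $B$ independent draws we obtain pairs $(U_j,V_j)$, which we summarize in two ways. The *paired $p$-value* is

$$p=\frac{1+2\,\#\{j:U_j<V_j\}+\#\{j:U_j=V_j\}}{B+1}. \tag{4}$$

The *cut test*, with prespecified integers $r,\ell\ge0$, rejects if some real $t$ satisfies

$$\#\{j:U_j\le t\}\le r\qquad\text{and}\qquad\#\{j:V_j>t\}\le\ell. \tag{5}$$

THEOREM 1. *Assume (1) and (2). For every design, every statistic $T$ and every $B$, we have $P(p\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$. The cut test rejects with probability at most*

$$\alpha(r,\ell)=\frac{1+r+\ell+\sqrt{2r\ell}}{B+1}. \tag{6}$$

The factor 2 in (4) is the usual price of paired comparisons. The cut test largely avoids it when the $U_j$ vary little. For example, $B=9999$, $r=10$ and $\ell=399$ give a level below $0.05$. The case $r=0$ corresponds to the minimization device of Wen, Wang and Wang (2022).

The paired $p$-value needs no tuning and has power even when $n$ is fixed. Take $T=T_{\rm ave}$ and add an increasing constant to the effects in $C$. Eventually $U_j>V_j$ for every nondegenerate draw in which $\sigma_j$ does not map $C$ onto itself.

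**3. An example with no enrichment and two small $p$-values.** Take two equal groups, coded $x_i=\pm1$, and the statistic $T_{\rm sel}$ with $k>0$. Give every gene the same effect, $\beta_g=k$. Let the arrays have independent Gaussian errors, with a common variance for all genes. On each array the genes of $C$ share one error, and all other genes have independent errors. Then (2) holds.

With probability $1/2$, all of $C$ is selected. About half of the other genes are selected too, so on this event Fisher's $p$-value tends to $2^{-m}$ as $G\to\infty$. Under any different labeling of the arrays, the estimated effects have mean at most $(1-4/n)k$. As the error variance tends to zero, the probability that any such labeling selects a gene of $C$ also tends to zero. The array-permutation $p$-value is then $1/\binom{n}{n/2}$.

Thus, for any nominal level, there is a null model in which both standard tests reject with probability arbitrarily close to $1/2$. Gene permutation removes the correlation. Array permutation moves the effects away from the threshold, which is the only place where the correlation matters. The reference value $V$ retains both features.

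**4. What does validity cost? A comparison with an oracle.** For power calculations we use the following *Gaussian setting*. The matrix $D$ is an intercept, $\sum x_i=0$ and $\sum x_i^2=n$. Both groups are full permutation groups. The columns of $\Xi$ are independent $N(0,\Sigma)$ vectors, and $\beta$ is any fixed vector, enriched or not. The usual estimate of $\beta$ is

$$\hat\beta=Yx/n=\beta+e,\qquad e\sim N(0,\Omega),\qquad \Omega=\Sigma/n .$$

We consider statistics $T$ that do not use $R$.

An oracle who knows $\Sigma$ and the unordered list of true effects can compute the exact null distribution of $T(\hat\beta)$, namely that of $T(\sigma\beta+e)$. Let $q(u)$ be the smallest $t$ with $P\{T(\sigma\beta+e)>t\}\le u$. At level $u$ the oracle rejects when $T(\hat\beta)>q(u)$.

Put $e_\tau=\Xi\tau x/n$. Let $\eta(\varepsilon)$ be the probability, over the data and one draw, that the draw is degenerate or that

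$$\max\{|U-T(\hat\beta)|,\ |V-T(\sigma\beta+e_\tau)|\}>\varepsilon .$$

This measures the sensitivity of $T$ to the extra terms in (3).

THEOREM 2. *In the Gaussian setting, put $\gamma=(r+1)/B$ and suppose that $u=(\ell-2r)/B\in(0,1)$. For every $G$, $\beta$, $\Sigma$, $T$ and $\varepsilon>0$,*

$$P\{T(\hat\beta)>q(u)+2\varepsilon,\ \text{the cut test does not reject}\}\le\frac{\eta(\varepsilon)}{\gamma}+\frac1{4\gamma^2}\Big(\frac1B+\frac1{n-1}\Big).$$

The last term involves neither $G$ nor $\Sigma$. In particular, we do not need enough arrays to estimate the covariance matrix.

We say that a sequence of level $\alpha$ tests *matches the oracle on the scale* $s_n$ if, for all $\alpha'\in(0,\alpha)$ and $\varepsilon>0$,

$$P\{T(\hat\beta)>q(\alpha')+\varepsilon s_n,\ \text{no rejection}\}\to0 .$$

To identify the scale for averaging, let $S^2(y)=\sum_g(y_g-\bar y)^2/(G-1)$ and let $|\cdot|$ be the Euclidean norm. Define

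$$v=\underbrace{|c|^2S^2(\beta)}_{\text{random set}}+\underbrace{c^T\Omega c}_{\text{correlated error}},\qquad v_0=|c|^2\,E\,S^2(e). \tag{7}$$

Then $v$, which we assume is positive, is the oracle's null variance, and $v_0$ is the variance contributed by a shuffled error.

THEOREM 3. *In the Gaussian setting let $n\to\infty$, allowing all other quantities to vary with $n$. Choose $B$ and $r$ so that $\gamma\to0$ and $\gamma^2\min(B,n)\to\infty$. For fixed $\alpha$, let $\ell$ be the largest integer with $\alpha(r,\ell)\le\alpha$.*

(a) *Averaging. If $v_0/v=o(\gamma)$, the cut test based on $T_{\rm ave}$ matches the oracle on the scale $\sqrt v$.*

(b) *Selection. Let the effects be drawn independently of each other and of $\Xi$, from one distribution in $C$ and another outside $C$. On a fixed neighborhood of $k$, suppose that both distributions have densities that are uniformly bounded and uniformly Lipschitz. Suppose also that*

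$$\max_g\Sigma_{gg}=O(1),\qquad G^{-2}\sum_{g,h}\Sigma_{gh}=O(m^{-1}+n^{-1}),\qquad n^{-1/4}+\sqrt m/n=o(\gamma).$$

*Then the cut test based on $T_{\rm sel}$ matches the oracle on the scale $m^{-1/2}$.*

The ratio $v/v_0$ is the genome-wide signal-to-noise ratio plus the variance inflation factor of the category. Part (a) therefore applies, with suitable $\gamma$, when either of these grows. They are also the two quantities that cause trouble for the standard calibrations. If the gene variances are bounded and $S^2(\beta)$ is bounded below, then $v_0/v=O(1/n)$, whatever the correlations.

In part (b), $m^{-1/2}$ is the order of the random-set fluctuation of a proportion. Atoms away from $k$ are allowed, so most genes may be unaltered. The second condition on $\Sigma$ limits shifts common to a whole array. The choice $B\ge n$, $\gamma\asymp n^{-1/5}$ serves for (a) when $v_0/v=O(1/n)$, and for (b) when $m\le n^{3/2}$.

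**5. Inference when other categories are enriched.** Consider categories $C_1,\dots,C_N$, with any sizes and overlaps, and statistics $T_1,\dots,T_N$. Use the same draws for all of them. Let $p_i$ be (4) computed from the pairs $(U_j^{(i)},\max_{i'}V_j^{(i')})$. This is a version of the $maxT$ procedure that reflects co-expression as well as shared genes.

COROLLARY 1. *Under $H_0$, $P(\min_ip_i\le\alpha)\le\alpha$. Suppose instead that $\beta=\beta^\circ+\Delta$, where $(\beta^\circ,\Xi)$ satisfies (2) and $\Delta\ge0$ is any random vector. Let $\mathcal N$ index the categories on which $\Delta$ vanishes almost surely. If each $T_i(y,R)$ is nondecreasing in $y$ and depends on $y$ only through the genes of $C_i$, then*

$$P(p_i\le\alpha\text{ for some }i\in\mathcal N)\le\alpha .$$

For the first claim, apply Theorem 1 to $\max_iT_i$. For the second, apply it to $\max_{i\in\mathcal N}T_i$ with $\beta^\circ$ in place of $\beta$, obtaining pairs $(U_j^\circ,V_j^\circ)$ and a valid $p^\circ$. For $i\in\mathcal N$ we have $U_j^{(i)}\le U_j^\circ$ and $\max_{i'}V_j^{(i')}\ge V_j^\circ$. Hence $p_i\ge p^\circ$.

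For averaging, we can drop all assumptions on how the effects outside $C$ are arranged. Let $\beta^\uparrow$ be the sorted vector of effects, let $\sigma$ be an independent uniform permutation of all genes, and consider the following hypothesis.

> $H_C$: $(\beta,\Xi\tau)\overset d=(\beta,\Xi)$ for all $\tau\in\mathcal A$, and, given $(\beta^\uparrow,\Xi)$, the variable $c^T\beta$ is stochastically no larger than $c^T\sigma\beta^\uparrow$.

This says that the mean effect in $C$ is no more extreme than that of a random set. Other categories may be enriched or depleted, in any relation to the correlation structure.

We remove the unknown effects by maximizing over a confidence set, following Berger and Boos (1994). First center every array over genes. This centers $\beta$ and the errors, and leaves $T_{\rm ave}$ unchanged. Write $\|y\|_a=(G^{-1}\sum|y_g|^a)^{1/a}$, and let $P^*$ be probability over one draw with the data fixed. Call a pair $(U,V)$ *$(\gamma,u)$-separated* if some real $t$ has $P^*(U\le t)\le\gamma$ and $P^*(V>t)\le u$.

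For a centered candidate $\theta\in\mathbb R^G$, form the three pairs

$$\big(c^Tb,\ c^Tb'+c^T\sigma\theta\big),\qquad\big(\|b-\theta\|_4,\ \|b'\|_4\big),\qquad\big(-\|b\|_2,\ -\|\theta+b'\|_2\big), \tag{8}$$

with both entries equal to $+\infty$ on degenerate draws. The *profile test* rejects if, for every such $\theta$, either the first pair is $(\gamma,u)$-separated or one of the other two is $(\gamma,\gamma)$-separated.

THEOREM 4. *Fix $\gamma>0$ and $u\in(0,1/2)$.*

(a) *Under (1) and $H_C$, the profile test rejects with probability at most $u+8\gamma+\sqrt{2\gamma u}$.*

(b) *In the Gaussian setting, with centered arrays, let $n,m\to\infty$ with $m\le G/2$. Suppose that*

$$\max_g\Omega_{gg}+\|\beta\|_4^2=O(mv),\qquad\lambda_{\max}(\Omega)=o(Gmv). \tag{9}$$

*Then $P\{c^T\hat\beta>q(u)+\varepsilon\sqrt v,\ \text{no rejection}\}\to0$ for every $\varepsilon>0$.*

For a level $\alpha<1/2$, any $u<\alpha$ is permitted once $\gamma$ is small. Letting $\gamma\to0$ slowly therefore gives level $\alpha$ tests that match the oracle. No growth of $v/v_0$ is needed. For example, (9) holds in the location model of Newton et al. (2007), where effects and errors have the same order. It continues to hold when correlation is added, as long as the variance inflation factor is bounded below and the leading principal component carries a vanishing share of the error variance.

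Testing each of $N$ categories at level $\alpha/N$ controls the family-wise error over whichever hypotheses $H_C$ are true.

**6. Discussion.** The random-set hypothesis can be tested with a finite-sample guarantee under any dependence among genes. The test of Section 2 costs one regression and one gene shuffle per draw, which is comparable to array permutation.

It does give up one convenience of the original random-set method, since it needs the arrays themselves. Some such information is necessary. If $\beta=0$ and the errors are Gaussian with $\Sigma=yy^T$, then $\hat\beta$ is a positive multiple of $y$ with probability $1/2$. A level $\alpha$ test that sees only $\hat\beta$, and is invariant to its scale, can therefore reject no vector $y$ with probability above $2\alpha$.

The results have limits. Hypothesis (2) concerns effects on the measurement scale, or on a scale fixed in advance, and does not cover exchangeability of effects divided by unknown standard deviations. The power results assume Gaussian errors and a single covariate. For selection with effects of the same order as their standard errors, we have proved validity but not oracle power. The profile test shows what is attainable, but we give no efficient algorithm for its search over $\theta$. We have not studied either test numerically.

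## APPENDIX: PROOFS OF THEOREMS 1–4

**A.1. Validity.** We begin with a counting lemma. Its first part is the argument of Barber et al. (2021) and Guan (2024).

LEMMA A.1. *Let $M_{ij}\in(-\infty,\infty]$ be given for distinct $i,j\in\{0,\dots,B\}$. Assign to index $i$ the $B$ pairs $(M_{ij},M_{ji})$, $j\ne i$. At most $\alpha(B+1)$ indices have paired $p$-value at most $\alpha$. At most $1+r+\ell+\sqrt{2r\ell}$ indices satisfy (5).*

PROOF. Suppose that $s\ge1$ indices have $p$-value at most $\alpha$. Each unordered pair of them contributes exactly 2 to the sum of their numerators in (4). That sum is thus at least $s+s(s-1)=s^2$, and it is at most $s\alpha(B+1)$.

Now suppose that $s$ indices satisfy (5). We may assume $s>\max(r,\ell)$. Label them $1,\dots,s$ so that their cuts satisfy $t_1\le\dots\le t_s$. For $i<j$, either $M_{ji}\le t_j$, which uses part of the allowance $r$ of index $j$, or $M_{ji}>t_j\ge t_i$, which uses part of the allowance $\ell$ of index $i$. Hence

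$$\frac{s(s-1)}2\le\sum_{j=1}^s\min(r,j-1)+\sum_{i=1}^s\min(\ell,s-i)=(r+\ell)s-\frac{r(r+1)}2-\frac{\ell(\ell+1)}2 .$$

This rearranges to $(s-r-\ell-\frac12)^2\le2r\ell+\frac14$, which gives the bound. $\square$

LEMMA A.2. *Assume (1) and (2), and let $\Psi$ be measurable and real-valued. On nondegenerate draws put*

$$U=\Psi(\beta,f,f',\sigma,R),\qquad V=\Psi(\sigma\beta,f',f,\sigma^{-1},R),$$

*and otherwise put $U=V=\infty$. Then both bounds of Theorem 1 hold. Moreover, $(U,V)$ is $(\gamma,u)$-separated with probability at most $\gamma+u+\sqrt{2\gamma u}$.*

PROOF. For $\tau,\tau'\in\mathcal A$, let $z$ be the residual of $\tau x$ after projection on the span of $(\tau D,\tau'x,\tau'D)$. When $z\neq0$, put $h(\tau,\tau')=z/|z|^2$. Let $\Pi(\tau,\tau')$ project onto the orthogonal complement of the span of $(\tau x,\tau D,\tau'x,\tau'D)$. By least squares,

$$f=\Xi h(I,\tau),\qquad f'=\Xi h(\tau,I),\qquad R=\Xi\,\Pi(I,\tau)\,\Xi^T .$$

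The function $\Pi$ is symmetric in its arguments. For $a\in\mathcal A$,

$$h(a\tau,a\tau')=a\,h(\tau,\tau'),\qquad\Pi(a\tau,a\tau')=a\,\Pi(\tau,\tau')\,a^T. \tag{10}$$

Take independent uniform draws $(\sigma_i,\tau_i)$, $i=0,\dots,B$, independent of $(\beta,\Xi)$. Define

$$M_{ij}=\Psi\big(\sigma_i\beta,\ \Xi h(\tau_i,\tau_j),\ \Xi h(\tau_j,\tau_i),\ \sigma_j\sigma_i^{-1},\ \Xi\,\Pi(\tau_i,\tau_j)\,\Xi^T\big),$$

with $M_{ij}=M_{ji}=\infty$ if either $h$ is undefined. Relabeling the indices does not change the law of this array. By Lemma A.1, the pairs of index 0 therefore obey both bounds of Theorem 1.

It remains to identify the law of those pairs. Put

$$\tilde\beta=\sigma_0\beta,\qquad\tilde\Xi=\Xi\tau_0,\qquad\tilde\sigma_j=\sigma_j\sigma_0^{-1},\qquad\tilde\tau_j=\tau_0^{-1}\tau_j .$$

The draws $(\tilde\sigma_j,\tilde\tau_j)$, $j\ge1$, are independent and uniform, and are independent of $(\beta,\Xi,\sigma_0,\tau_0)$. By (2), $(\tilde\beta,\tilde\Xi)$ has the law of $(\beta,\Xi)$. By (10), $(M_{0j},M_{j0})$ is exactly the pair $(U,V)$ computed from $(\tilde\beta,\tilde\Xi)$ and the draw $(\tilde\sigma_j,\tilde\tau_j)$. This proves the first assertion.

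For the second, take $r=\lceil(\gamma+\delta)B\rceil$ and $\ell=\lceil(u+\delta)B\rceil$. On the event of separation, the law of large numbers shows that (5) holds with conditional probability tending to one as $B\to\infty$. Apply (6), let $B\to\infty$, and then let $\delta\downarrow0$. $\square$

Theorem 1 is the case $\Psi(\beta,f,f',\sigma,R)=T(\beta+f+\sigma^{-1}f',R)$. $\square$

**A.2. Facts about the Gaussian setting.** For fixed vectors $z,y$ and a uniform permutation $\sigma$, the standard moment formulas are

$$E(z^T\sigma y)=G\bar z\bar y,\qquad\operatorname{var}(z^T\sigma y)=(G-1)S^2(z)S^2(y)\le|z|^2S^2(y). \tag{11}$$

Put $\rho=x^T\tau x/n$. The same formulas in dimension $n$ give $E\rho=0$ and $E\rho^2=1/(n-1)$. The event $A=\{\rho^2\le1/2\}$ excludes degeneracy, and $P(A^c)\le2/(n-1)$.

On nondegenerate draws, the normal equations give

$$f=\frac{e-\rho e_\tau}{1-\rho^2},\qquad f'=\frac{e_\tau-\rho e}{1-\rho^2}.$$

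Given $\tau$, each of these vectors is $N(0,\Omega/(1-\rho^2))$. Also $b=\hat\beta-\rho f'$ and $b'=e_\tau-\rho f$, so that

$$b+\sigma^{-1}b'=\hat\beta+(\sigma^{-1}-\rho I)f',\qquad b'+\sigma b=\sigma\beta+e_\tau+(\sigma-\rho I)f. \tag{12}$$

Finally, for measurable $\psi:\mathbb R^G\to[0,1]$ and independent draws $\tau_1,\tau_2$,

$$\operatorname{cov}\{\psi(e_{\tau_1}),\psi(e_{\tau_2})\}\le\frac1{4(n-1)}. \tag{13}$$

To prove this, condition on the draws. Both vectors are then $N(0,\Omega)$, with cross-covariance $\rho_{12}\Omega$, where $\rho_{12}=(\tau_1x)^T\tau_2x/n$ has the law of $\rho$. The conditional means of the two values of $\psi$ do not depend on the draws. By the Hermite expansion, their conditional covariance is $\sum_{i\ge1}a_i\rho_{12}^i$, where $a_i\ge0$ and $\sum a_i=\operatorname{var}\psi(e)\le1/4$. Now use $E\rho=0$, and $|E\rho^i|\le E\rho^2$ for $i\ge2$.

**A.3. Proof of Theorem 2.** Call a draw *bad* if the event defining $\eta(\varepsilon)$ occurs. By Markov's inequality, there are more than $r$ bad draws with probability at most $\eta(\varepsilon)/\gamma$.

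Let $W=\#\{j:T(\sigma_j\beta+e_{\tau_j})>q(u)\}$. Then $EW\le Bu=\ell-2r$. Applying (13) to $\psi(y)=P\{T(\sigma\beta+y)>q(u)\}$ gives

$$\operatorname{var}W\le\frac B4+\frac{B^2}{4(n-1)} .$$

If $W>\ell-r$, then $W-EW\ge r+1=\gamma B$. By Chebyshev's inequality, the probability of this is at most the second term in the theorem.

Suppose that neither event occurs and that $T(\hat\beta)>q(u)+2\varepsilon$. Take $t=q(u)+\varepsilon$. Only bad draws can have $U_j\le t$. A draw with $V_j>t$ is bad or is counted in $W$. Thus (5) holds. $\square$

**A.4. Proof of Theorem 3.** The choice of $\ell$ gives $u\to\alpha$, and the last term in Theorem 2 tends to zero. It suffices to show that $\eta(\varepsilon s_n)=o(\gamma)$ for each fixed $\varepsilon>0$.

(a) By (12), the two differences defining $\eta$ are $c^T(\sigma^{-1}-\rho I)f'$ and $c^T(\sigma-\rho I)f$. By (11) and $\bar c=0$, each has second moment $(v_0+\rho^2c^T\Omega c)/(1-\rho^2)$ given $\tau$. Hence

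$$\eta(\varepsilon\sqrt v)\le\frac2{n-1}+\frac4{\varepsilon^2}\Big(\frac{v_0}v+\frac1{n-1}\Big)=o(\gamma).$$

(b) We apply Theorem 2 conditionally on $\beta$, so it is enough to bound the average of $\eta$ over $\beta$. Put $\phi_g(y)=P(\beta_g+y>k)$. There is a constant $K$ such that $|\phi_g'(0)|\le K$ and, for all real $y,d$,

$$|\phi_g(y+d)-\phi_g(y)-\phi_g'(0)d|\le K(y^2+d^2). \tag{14}$$

For small $|y|+|d|$ this follows from the Lipschitz density. Otherwise it follows from $0\le\phi_g\le1$, after enlarging $K$.

The first difference is $T_{\rm sel}(\beta+y+d)-T_{\rm sel}(\beta+y)$, with $y=e$ and $d=(\sigma^{-1}-\rho I)f'$. In what follows, expectations are restricted to $A$. Then $Ey_g^2$ and $Ed_g^2$ are $O(1/n)$ uniformly in $g$. Note also that $\sum|c_g|\le2$ and $|c|^2\le1/m$.

Given $(\Xi,\sigma,\tau)$, the difference is a sum of independent terms. Its conditional variance is at most $\sum c_g^2|\phi_g(y_g+d_g)-\phi_g(y_g)|$, which by (14) has expectation $O(m^{-1}n^{-1/2})$. Its conditional mean is

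$$z^T\sigma^{-1}f'-\rho z^Tf',\qquad z_g=c_g\phi_g'(0),$$

plus a remainder of expected absolute value $O(1/n)$. We have $E|\rho z^Tf'|=O(1/n)$. By (11) and the conditions on $\Sigma$,

$$E(z^T\sigma^{-1}f')^2\le4K^2E(\overline{f'})^2+K^2m^{-1}ES^2(f')=O\{(mn)^{-1}+n^{-2}\}.$$

The expected absolute difference is therefore $O(m^{-1/2}n^{-1/4}+n^{-1})$.

For the second difference, replace $\beta$ by $\sigma\beta$, and take $y=e_\tau$ and $d=(\sigma-\rho I)f$. Given $\sigma$, the effects are still independent, with the functions $\phi_g$ permuted. The only change is that the shuffled linear term becomes $c^T\sigma\tilde z$, where $\tilde z_g=\phi_g'(0)f_g$. By (11), its second moment is $O\{(mn)^{-1}\}$, so the same bound holds.

By Markov's inequality, the average of $\eta(\varepsilon m^{-1/2})$ is $O(n^{-1/4}+\sqrt m/n)=o(\gamma)$. $\square$

**A.5. Proof of Theorem 4.** Probabilities of events that quantify over $\theta$ may be read as outer probabilities.

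(a) If the test rejects, one of the pairs in (8) is separated at the true centered vector $\theta=\beta$.

Under $H_C$, condition (2) holds with the trivial gene group. Apply Lemma A.2 with that group, first to $\Psi=\|f\|_4$ and then to $\Psi=-\|\beta+f\|_2$. Each of the last two pairs is separated with probability at most $(2+\sqrt2)\gamma$.

At $\theta=\beta$, the indicator that the first pair is separated is a function of $(c^T\beta,\beta^\uparrow,\Xi)$, and it is nondecreasing in $c^T\beta$. By $H_C$, its expectation can only increase if $\beta$ is replaced by $\sigma_0\beta^\uparrow$, with $\sigma_0$ uniform and independent. The pair $(\sigma_0\beta^\uparrow,\Xi)$ satisfies (2) with the full gene group. Lemma A.2 with $\Psi=c^T(\beta+f)$ now gives the bound $\gamma+u+\sqrt{2\gamma u}$. Adding the three bounds proves (a), since $5+2\sqrt2<8$.

(b) The test is unchanged by rescaling the data, so assume $mv=1$. We use repeatedly that if $X=o_P(1)$ jointly over the data and a draw, then $P^*(|X|>\delta)\to0$ in probability for each $\delta>0$. Likewise $P^*(A^c)\to0$. Fix small $\xi,\delta>0$. We divide the candidates $\theta$ into three classes.

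*Candidates far from $\beta$.* By (9), $\|f\|_4$ and $\|f'\|_4$ are $O_P(1)$. By Markov's inequality there is a constant $L$ such that, for large $n$ and with probability at least $1-\xi$,

$$P^*\{A^c\text{ occurs or }\max(\|f\|_4,\|f'\|_4)>L\}\le\gamma .$$

On this event, the cut $t=L$ separates the second pair for every $\theta$ with $\|\theta-\beta\|_4>2L$. All remaining candidates satisfy $\|\theta\|_4\le K$ for a constant $K$.

*Candidates with too much variance.* Put $\omega=\operatorname{tr}\Omega/G$, which is $O(1)$. By (9), $\lambda_{\max}(\Omega)/G\to0$, and hence $\operatorname{tr}(\Omega^2)/G^2\to0$. The variance formulas for Gaussian linear and quadratic forms give

$$\|b\|_2^2=\|\beta\|_2^2+\omega+o_P(1),\qquad\|b'\|_2^2=\omega+o_P(1). \tag{15}$$

We also need to control $\theta^Tb'/G$ uniformly in $\theta$. Let $Q=G^{-1}E^*(f'f'^T1_A)$. Take two independent draws, both in $A$. Given the draws, $f_1'$ and $f_2'$ have cross-covariance $\kappa\Omega$, where

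$$\kappa=\frac{\rho_{12}-\rho_1\rho_2}{(1-\rho_1^2)(1-\rho_2^2)} .$$

Here $|\kappa|\le2$ by the Cauchy–Schwarz inequality, and $\kappa\to0$ in probability. The Gaussian fourth-moment formula gives

$$E\{(f_1'^Tf_2')^2\mid\tau_1,\tau_2\}\le\kappa^2(\operatorname{tr}\Omega)^2+8\operatorname{tr}(\Omega^2).$$

Dividing by $G^2$ and averaging shows that $E\operatorname{tr}(Q^2)\to0$. Therefore

$$\sup_{\|\theta\|_2\le K}E^*\{(\theta^Tb'/G)^21_A\}\le K^2\lambda_{\max}(Q)=o_P(1). \tag{16}$$

By (15) and (16), with probability tending to one, the cut $t=-(\|\beta\|_2^2+\omega+\delta/2)^{1/2}$ separates the third pair for all $\theta$ with $\|\theta\|_4\le K$ and $\|\theta\|_2^2>\|\beta\|_2^2+\delta$.

*The remaining candidates.* These lie in the nonrandom set

$$\Theta=\{\theta:\ \bar\theta=0,\ \|\theta\|_4\le K,\ \|\theta\|_2^2\le\|\beta\|_2^2+\delta\}.$$

For $\theta\in\Theta$, formula (11) shows that $\sqrt m\,c^T\sigma\theta$ has variance

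$$\frac{G-m}{G-1}\|\theta\|_2^2\le m|c|^2S^2(\beta)+\delta .$$

We use the central limit theorem for sampling without replacement [Hájek (1960)]. If $m\to\infty$ and $m\le G/2$, the standardized sample mean from a centered population $\theta$ is asymptotically normal provided that, for every $a>0$,

$$\sum_g\theta_g^2\,1\big[|\theta_g|>a\sqrt m\,\|\theta\|_2\big]\Big/\sum_g\theta_g^2\to0 .$$

This ratio is at most $K^4/(a^2m\|\theta\|_2^4)$. Any sequence of candidates has a subsequence along which either $\|\theta\|_2$ is bounded below, so that the theorem applies, or the variance tends to zero. Hence, uniformly on $\Theta$, the law of $\sqrt m\,c^T\sigma\theta$ is within $o(1)$ in Lévy distance of the centered normal law with the same variance. Taking $\theta=\beta$ shows that $\sqrt m\,q(u)\to z_u$, where $z_u=\Phi^{-1}(1-u)>0$.

Since $mc^T\Omega c\le1$, we have

$$\sqrt m\,c^Tb=\sqrt m\,c^T\hat\beta+o_P(1),\qquad\sqrt m\,c^Tb'=\sqrt m\,c^Te_\tau+o_P(1). \tag{17}$$

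By (13), $P^*(c^Te_\tau\le t)$ has variance at most $1/\{4(n-1)\}$ for every $t$, and its mean is $P(c^Te\le t)$. Applying this on a finite grid shows that the $P^*$-law of $\sqrt m\,c^Tb'$ is within $o_P(1)$ in Lévy distance of $N(0,mc^T\Omega c)$.

Under $P^*$, the terms $c^Tb'$ and $c^T\sigma\theta$ are independent. Uniformly on $\Theta$, the law of $\sqrt m(c^Tb'+c^T\sigma\theta)$ is thus within $o_P(1)$ of a centered normal law with variance at most $1+\delta$. Choose $\delta$ so small that $z_u\sqrt{1+\delta}<z_u+\varepsilon/4$, and put $t=(z_u+\varepsilon/2)/\sqrt m$. With probability tending to one, the first pair in (8) has $P^*(V>t)\le u$ for all $\theta\in\Theta$. If also $c^T\hat\beta>q(u)+\varepsilon/\sqrt m$, then (17) gives $P^*(U\le t)\le\gamma$, except on an event of vanishing probability.

All three classes are now covered, so the probability in (b) has limit superior at most $\xi$. Since $\xi$ was arbitrary, the proof is complete. $\square$

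## REFERENCES

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* **49** 486–507.

Barry, W. T., Nobel, A. B. and Wright, F. A. (2005). Significance analysis of functional categories in gene expression studies: A structured permutation approach. *Bioinformatics* **21** 1943–1949.

Barry, W. T., Nobel, A. B. and Wright, F. A. (2008). A statistical framework for testing functional categories in microarray data. *Ann. Appl. Statist.* **2** 286–315.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89** 1012–1016.

Efron, B. and Tibshirani, R. (2007). On testing the significance of sets of genes. *Ann. Appl. Statist.* **1** 107–129.

Goeman, J. J. and Bühlmann, P. (2007). Analyzing gene expression data in terms of gene sets: Methodological issues. *Bioinformatics* **23** 980–987.

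Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Ann. Statist.* **52**. arXiv:2309.05482.

Guo, W., Toulis, P. and Wang, Y. (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* **5** 361–374.

Newton, M. A., Quintana, F. A., den Boon, J. A., Sengupta, S. and Ahlquist, P. (2007). Random-set methods identify distinct aspects of the enrichment signal in gene-set analysis. *Ann. Appl. Statist.* **1** 85–106.

Subramanian, A. et al. (2005). Gene set enrichment analysis: A knowledge-based approach for interpreting genome-wide expression profiles. *Proc. Natl. Acad. Sci. USA* **102** 15545–15550.

Tian, L. et al. (2005). Discovering statistically significant pathways in expression profiling studies. *Proc. Natl. Acad. Sci. USA* **102** 13544–13549.

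Wen, K., Wang, T. and Wang, Y. (2022). Residual permutation test for high-dimensional regression coefficient testing. arXiv:2211.16182.

Wu, D. and Smyth, G. K. (2012). Camera: A competitive gene set test accounting for inter-gene correlation. *Nucleic Acids Res.* **40** e133.

Zhuo, B. and Jiang, D. (2017). MEACA: Efficient gene-set interpretation of expression data using mixed models. bioRxiv 106781.
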